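\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bw}{\mathbf w}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ccomb}{\mathcal C_{\mathrm{comb}}}
\newcommand{\Crec}{\mathcal C_{\mathrm{rec}}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{\bf Finite-Sample Coverage of the Full Conformalized Super Learner for Arbitrary Symmetric Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

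\begin{abstract}
The Conformalized Super Learner (CSL) merges the conformal prediction sets of $K$ learners by a majority vote, with weights chosen by $V$-fold cross-validation. Its split version has finite-sample coverage $1-2\alpha$, which rises to $1-\alpha$ when one learner dominates. For the full version, in which the weights and the sets use the same observations, the known guarantees are asymptotic and place conditions on the learners. We prove that the finite-sample bounds hold for the unmodified full version, up to a remainder $C_KV^{-1/12}$, whenever the data are i.i.d.\ and $V\le n^{1/4}$. The remainder is uniform over all distributions, symmetric learners and non-conformity scores. A recalibrated vote, which needs no further model fits, has coverage $1-\alpha$ up to the same remainder. The proof shows that cross-validation stabilizes its own output: the law of the selected voting rule is insensitive to any one observation, however unstable the learners are. Counterexamples show that the remainder cannot be of smaller order than $V^{-1/2}$, and that coverage can vanish with a fixed number of folds, with leave-one-out weights, or under exchangeability alone.
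\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction is more useful when it comes with a statement of its uncertainty, and in applications it is often produced by an ensemble. Stacking \citep{wolpert,breiman} and the Super Learner (SL; \citealp{vdl}) weight a library of learners according to their cross-validated performance. Conformal prediction (CP; \citealp{vovk}) turns any symmetric learner into a prediction set with coverage $1-\alpha$. Split CP reserves part of the sample for calibration, whereas full CP uses every observation for both fitting and calibration.

Conformal sets can be merged by a majority vote, which has coverage $1-2\alpha$ when its weights are fixed \citep{cherubin,gasparin}. \citet{wu} use the SL weights in the vote and call the result the Conformalized Super Learner (CSL). Their main finite-sample result (their Theorem~3.2) concerns the Split-CSL, whose weights do not involve the calibration data. It gives coverage $1-2\alpha$ in general, $1-\alpha$ when one learner has most of the weight, and an intermediate bound for coalitions. Their result for the Full-CSL (their Theorem~3.3) is asymptotic. There the bound $1-2\alpha$ assumes that each base set is asymptotically valid conditionally on the training data. The bound $1-\alpha$ assumes that a fixed learner, or a fixed coalition of agreeing learners, holds the majority in the limit.

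Training-conditional validity can fail for full CP \citep{bian}. It is known under stability of the learner \citep{liangbarber,amann}, and \citet{gibbs} justify a data-dependent penalty in certain high-dimensional regression models. Guarantees for general learners have been obtained by changing the procedure. \citet{yang} use held-out data, \citet{liang} repeat the selection for each candidate response, and \citet{hegazy} randomize it. Selection can also be stabilized by an outer layer of resampling \citep{soloff,adrian,barbersamworth}. To our knowledge, no earlier result covers full conformal sets of arbitrary learners after one ordinary round of cross-validation on the same data.

In this paper we give such a result. For i.i.d.\ data and $V\le n^{1/4}$ folds, all three finite-sample bounds of \citet{wu} extend to the Full-CSL with a remainder $C_KV^{-1/12}$. The algorithm is unchanged, and we assume no stability, training-conditional validity, moment bound or convergence of the weights. We also show that the restrictions cannot be dropped. In particular, within the range $V\le n^{1/4}$ and for fixed $K\ge4$ and $\alpha\le1/4$, the bound $1-2\alpha$ holds asymptotically for all learners as soon as $V\to\infty$, and fails for every fixed $V$.

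Section~\ref{sec:setup} describes the procedure. Section~\ref{sec:theory} states a stability theorem for cross-validation, the coverage bounds and the counterexamples. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

\section{The Super Learner and the conformal vote}\label{sec:setup}

\subsection{Super Learner weights}

Write $[m]=\{1,\dots,m\}$. Let $\cD_n=(Z_1,\dots,Z_n)$, with $Z_i=(\bX_i,Y_i)$, be the sample, and let $Z_{n+1}=(\bX,Y)$ be the test pair. The sample is divided into folds $\mathcal I_1,\dots,\mathcal I_V$, and $\widehat f_k^{(-v)}$ is the predictor returned by learner $k\in[K]$ when fold $v$ is left out. The SL weights $\widehat\bw_n$ minimize
\[
R_n(\bw)=\frac1n\sum_{v=1}^V\sum_{i\in\mathcal I_v}\Big(Y_i-\sum_{k=1}^Kw_k\widehat f_k^{(-v)}(\bX_i)\Big)^2
\]
over the simplex $\Delta^{K-1}$. If there are several minimizers, we take the one of least Euclidean norm. We call these the \emph{least-squares weights}.

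\subsection{Full conformal prediction}

For a candidate response $y$, learner $k$ is fitted to $\cD_n$ together with $(\bX,y)$. Applying a non-conformity measure to each of these $n+1$ points gives scores $s_{1,k},\dots,s_{n+1,k}$. Put
\[
\rho_{i,k}=\#\{l\in[n+1]:s_{l,k}\ge s_{i,k}\},\qquad t_\alpha=\lfloor\alpha(n+1)\rfloor .
\]
The full conformal set of learner $k$ is $\cC_k=\{y:\rho_{n+1,k}>t_\alpha\}$, and $A^c_{n,k}=\{Y\notin\cC_k\}$ is its miscoverage event. We work with these exact sets and ignore the error of a numerical grid. Replacing them by their convex hulls can only increase coverage.

\subsection{Aggregation by voting}

The Full-CSL set is
\[
\Ccomb=\Big\{y:\sum_{k=1}^K\widehat w_{n,k}\one_{\{y\in\cC_k\}}>\frac12\Big\}.
\]
It depends on the weights only through the family of winning coalitions,
\[
\cG_n=\Big\{S\subseteq[K]:\sum_{k\in S}\widehat w_{n,k}>\frac12\Big\},
\]
which we call the \emph{voting rule}. Say that point $i\in[n+1]$ is \emph{rejected at the integer threshold} $t\ge0$ if $\{k:\rho_{i,k}>t\}\notin\cG_n$, and let $N(t)$ be the number of such points. Then $y\in\Ccomb$ exactly when point $n+1$ is not rejected at $t_\alpha$.

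For each $k$, at most $t$ points have $\rho_{i,k}\le t$. For a rejected point, the learners with $\rho_{i,k}\le t$ carry weight at least $1/2$. This is the counting behind the fixed-weight bound of \citet{gasparin}, and it gives
\begin{equation}\label{eq:count}
N(t)\le2t,\qquad\text{and}\qquad N(t)\le t\ \text{ on }\ \Omega_n:=\Big\{\max_k\widehat w_{n,k}>\tfrac12\Big\}.
\end{equation}

The vote can be recalibrated on the augmented sample, in the spirit of \citet{westfall}. For each $y$, let $\widehat t$ be the largest $t\le t_\alpha$ with $N(t)\le t_\alpha$, and include $y$ in $\Crec$ if point $n+1$ is not rejected at $\widehat t$. This uses the same weights and scores as $\Ccomb$. By \eqref{eq:count}, $\Crec$ lies between the Full-CSL sets at miscoverage levels $\alpha$ and $\alpha/2$, and it equals $\Ccomb$ on $\Omega_n$.

\section{Stability and marginal validity}\label{sec:theory}

Our results use three conditions.

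\begin{itemize}
\item[B0.] \emph{(Data and learners.)} $Z_1,\dots,Z_{n+1}$ are i.i.d., and each learner is symmetric in its training observations. A randomized learner is symmetric for each value of its seed. The seeds for the $V$ cross-validation fits and for the conformal fit are drawn independently of each other and of the data.

\item[B1.] \emph{(Folds.)} $2\le V\le n^{1/4}$. The partition is uniformly distributed among those whose fold sizes differ by at most one, and is independent of the data and the seeds.

\item[B2.] \emph{(Weights.)} $\widehat\bw_n=\Psi(Q_n)$, where $\Psi:\R^d\to\Delta^{K-1}$ is a fixed semialgebraic map and
\[
Q_n=\sum_{v=1}^V\sum_{i\in\mathcal I_v}\ell\big(Z_i;\widehat f_1^{(-v)},\dots,\widehat f_K^{(-v)}\big)
\]
for some measurable $\R^d$-valued function $\ell$.
\end{itemize}

A map is semialgebraic if its graph is described by finitely many polynomial equalities and inequalities. The least-squares weights always satisfy B2. Indeed, $nR_n(\bw)=\bw^\top Q_n\bw$, where $Q_n$ is the Gram matrix of the cross-validated residuals. By the Tarski--Seidenberg theorem \citep{bcr}, the least-norm minimizer is a semialgebraic function on the positive semidefinite matrices, and we extend it by a constant. Condition B2 also covers normalized non-negative least squares, and the discrete SL with any real-valued loss and ties broken by index.

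The first result concerns cross-validation alone. Let $\mu(\cD_n)$ be the conditional law of $\cG_n$ given the sample, so that the randomness comes from the folds and the seeds. Let $\cD_n^{(i)}$ be the sample with $Z_i$ replaced by $Z_{n+1}$.

\begin{theorem}[Stability of the cross-validated voting rule]\label{th:stability}
Under B0--B2, there is a constant $C_\Psi$, depending only on $\Psi$, such that for every $i\in[n]$,
\[
\E\,\TV\big(\mu(\cD_n),\mu(\cD_n^{(i)})\big)\le\varepsilon_V:=C_\Psi V^{-1/12}.
\]
For the least-squares weights, the constant depends only on $K$.
\end{theorem}

Each observation belongs to $V-1$ training sets, so it can change all but one of the fitted libraries arbitrarily. Moreover, $Q_n$ need not have moments and the voting rule is a discontinuous function of it. Stability bounds for averages of bounded outputs, such as those of \citet{soloff}, therefore do not apply. We show instead that, as far as the law of $\cG_n$ is concerned, $Q_n$ can be replaced by a statistic that depends quadratically on a small random subset of the observations.

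Theorem~\ref{th:stability} leads to our main result.

\begin{theorem}[Finite-sample marginal validity of the Full-CSL]\label{th:main}
Assume B0--B2 and let $\alpha\in(0,1)$. For any learners and non-conformity measures:
\begin{enumerate}
\item[(a)] \textbf{General case.} $\Pr(Y\in\Ccomb)\ge1-2\alpha-\varepsilon_V$.

\item[(b)] \textbf{Dominant learner.} $\Pr(\{Y\notin\Ccomb\}\cap\Omega_n)\le\alpha\Pr(\Omega_n)+\varepsilon_V$, and
\[
\Pr(Y\in\Ccomb)\ge1-\alpha-\alpha\Pr(\Omega_n^c)-\varepsilon_V .
\]

\item[(c)] \textbf{Coalition.} Let $\widehat{\mathcal K}$ be a non-empty set of learners determined by $\cG_n$, and put
\[
\Omega'_n=\{\widehat{\mathcal K}\in\cG_n\},\qquad
\widehat\zeta_n=\min_{j\in\widehat{\mathcal K}}\sum_{k\in\widehat{\mathcal K}}\Pr\big(A^c_{n,j}\triangle A^c_{n,k}\mid\cG_n\big).
\]
Then
\[
\Pr(Y\in\Ccomb)\ge1-\alpha-\E\big[\min(\widehat\zeta_n,\alpha)\one_{\Omega'_n}\big]-\alpha\Pr\big((\Omega'_n)^c\big)-\varepsilon_V .
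\]

\item[(d)] \textbf{Recalibrated vote.} $\Pr(Y\in\Crec)\ge1-\alpha-\varepsilon_V$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) are the Split-CSL bounds of \citet{wu}, with the remainder $\varepsilon_V$ and with $\cG_n$ in place of the training half of the data. If $V\to\infty$, however slowly, part (a) gives their asymptotic bound for the Full-CSL without training-conditional validity. In part (b), the dominant learner may change from sample to sample. For the discrete SL, $\Omega_n$ always occurs. Thus choosing one of $K$ arbitrary learners by $V$-fold cross-validation, and then running full CP with it on the same data, gives coverage at least $1-\alpha-\varepsilon_V$.

The last result shows what is needed for a guarantee of this kind.

\begin{theorem}[Limits of validity]\label{th:lower}
Consider the Full-CSL with least-squares weights and absolute-residual scores. In each case below, there are a data distribution and deterministic symmetric learners with the stated property. In (a)--(c) the data are i.i.d. In (a) and (b), $V\ge2$ is fixed and $n\to\infty$ through multiples of $V$.
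\begin{enumerate}
\item[(a)] \textbf{Fixed number of folds.} If $K>V/\alpha$, then $\Pr(\Omega_n)\to1$ and $\Pr(Y\in\Ccomb)\to0$.

\item[(b)] \textbf{Size of the remainder.} Let $\alpha\le1/4$. For an absolute constant $c>0$,
\[
\lim_{n\to\infty}\Pr(Y\notin\Ccomb)\ge
\begin{cases}
\alpha(1+cV^{-1/2})&\text{with $K=2$ and $\Pr(\Omega_n)\to1$},\\
2\alpha(1+cV^{-1/2})&\text{with $K=4$}.
\end{cases}
\]

\item[(c)] \textbf{Leave-one-out weights.} If $V=n$ and $K>1/\alpha$, then $\Pr(Y\in\Ccomb)\to0$.

\item[(d)] \textbf{Exchangeable data.} If $K\ge1/\alpha$ divides $n+1$, there are exchangeable data with $\Pr(Y\in\Ccomb)=0$ for every $V$.
\end{enumerate}
\end{theorem}

In (a) and (b), the limiting risk is identically zero, so every weight vector is optimal. These examples therefore satisfy the exchangeability, marginal validity and weight-consistency conditions A0, A1 and A2 of \citet{wu}. For fixed $V$, their training-conditional assumption cannot simply be deleted.

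\section{Discussion}\label{sec:discussion}

The Full-CSL estimates its weights once, without the test point, and this breaks the symmetry on which full CP rests. We have shown that the resulting loss of coverage is controlled by the number of folds, uniformly over the library and the distribution. For fixed $K\ge4$ and $\alpha\le1/4$, the worst-case loss in large samples lies between constant multiples of $V^{-1/2}$ and $V^{-1/12}$.

We have not determined the exact exponent, nor what happens for $n^{1/4}<V<n$. The constant $C_\Psi$ comes from quantifier elimination and from a sensitivity bound for polynomial threshold functions, and it is large. The theorem therefore gives no numerical certificate for five or ten folds, where Theorem~\ref{th:lower}(a) shows that a large library admits none. Finally, our guarantees are marginal and do not address coverage at a given covariate value.

\section*{Appendix}

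\subsection*{Conventions and known results}

The letter $C$ denotes constants that depend only on $\Psi$ and may change from line to line. In proving Theorem~\ref{th:stability}, we may assume that $V$ exceeds any such constant. Put
\[
\eta=V^{-1/11},\qquad\delta=\eta^7,\qquad r=\lceil\eta^{-2}\rceil,\qquad h=\lfloor n/V\rfloor\ge V^3 .
\]

Signs of polynomials take values in $\{-1,0,1\}$. A subset of $\R^d$ has \emph{bounded complexity} if membership in it is determined by the signs of at most $C$ polynomials of degree at most $C$. For a voting rule $\gamma$, let $\cA_\gamma$ be the set of $z\in\R^d$ for which $\Psi(z)$ has voting rule $\gamma$. These finitely many semialgebraic sets partition $\R^d$. Fix a finite family $\mathcal P$ of polynomials, of degree at most $D\ge1$, whose signs determine the partition.

An \emph{ellipsoid} is a linear image of the Euclidean unit ball, and may be degenerate. By the Tarski--Seidenberg theorem, for $p\in\mathcal P$ the sets
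\[
\{z:z+2\cE\subseteq\cA_\gamma\}\qquad\text{and}\qquad\{z:\text{the sign of $p$ is not constant on }z+3\cE\}
\]
have bounded complexity, uniformly over all ellipsoids $\cE\subset\R^d$. We use four further known results.

\begin{itemize}
\item[(T1)] \citep{kane}. A polynomial threshold function of degree $q$ on $\{\pm1\}^m$, $m\ge3$, has average sensitivity at most $C_q\sqrt m(\log m)^{C_q}$. Consequently, let $A$ have bounded complexity and let $F:\{\pm1\}^m\to\R^d$ have degree at most two. Flipping a uniformly chosen coordinate of a uniform $\sigma$ changes $\one_A(F(\sigma))$ with probability at most $Cm^{-1/2}(\log m)^C$.

\item[(T2)] \citep{esseen}. For independent real variables $\xi_j$ with independent copies $\xi'_j$, and $\lambda>0$,
\[
\sup_{t\in\R}\Pr\Big(\Big|\sum_j\xi_j-t\Big|\le\lambda\Big)\le C\Big(\sum_j\E\min\{1,(\xi_j-\xi'_j)^2/\lambda^2\}\Big)^{-1/2},
\]
with an absolute constant $C$.

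\item[(T3)] \citep[Section~6.2]{matousek}. Any $m$ polynomials of degree at most $q$ on $\R^d$ realize at most $C_{d,q}\,m^d$ sign patterns.

\item[(T4)] \citep{wits}. If the pairs $(\xi_j,\xi'_j)$ are independent, the maximal correlation between $(\xi_j)_j$ and $(\xi'_j)_j$ is the largest of the maximal correlations within the pairs.
\end{itemize}

\subsection*{Auxiliary lemmas}

The first lemma is a standard information bound, of the kind used for set disjointness by \citet{baryossef}.

\begin{lemma}\label{lem:info}
Let $\omega_0,\dots,\omega_h$ be independent discrete variables, and let $\Theta$ be a function of them taking at most $M$ values. Let $\cR$ be an independent uniform $r$-subset of $[h]$. Then
\[
\E\,\TV\big(\mathrm{Law}(\Theta\mid\cR,\omega_\cR),\mathrm{Law}(\Theta)\big)\le\sqrt{r\log M/h}.
\]
\end{lemma}

\begin{proof}
Draw $\lfloor h/r\rfloor\ge h/(2r)$ disjoint $r$-sets $\cR_l$ at random. For each choice of them, independence gives $\sum_lI(\Theta;\omega_{\cR_l})\le\log M$, where $I$ is mutual information. So the average of $I(\Theta;\omega_\cR)$ over $\cR$ is at most $2r\log M/h$. Pinsker's and Jensen's inequalities finish the proof.
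\end{proof}

Let $J$ be a finite set. A function $L$ on $[V]^J$ is \emph{additive} if $L(x)=L_\emptyset+\sum_jL_j(x_j)$. We always center the components, so that $\sum_uL_j(u)=0$. Draw $(x,y)$ uniformly among pairs in $[V]^J$ with $x_j\ne y_j$ for all $j$. Obtain $(x',y')$ by exchanging $x_j$ and $y_j$ with probability $1/2$, independently over $j$; we call this a \emph{recombination}. The \emph{defect} of a function $G$ is
\[
\Gamma_G=G(x')+G(y')-G(x)-G(y).
\]
Each of the four points is uniform on $[V]^J$, and additive functions have zero defect. This is a variant of the diamond test proposed by \citet{dinur} and analyzed over $\mathbb F_2$ by \citet{westover}. We need a real-valued version that tolerates small errors and requires no moment bound.

\begin{lemma}\label{lem:scalar}
Let $V\ge9$ and $G:[V]^J\to\R$. There are additive functions $L$ and $L'$ with
\[
\E\min\{1,(G-L)^2(x)\}\le2^{10}\,\E\min\{1,\Gamma_G^2\},\qquad
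\Pr\big(G(x)\ne L'(x)\big)\le2^{10}\Pr(\Gamma_G\ne0).
\]
\end{lemma}

\begin{proof}
Put $\kappa^2=\E\min\{1,\Gamma_G^2\}$. For the first bound we may assume $\kappa<1/32$. For $t\in[0,1]$, let $L^t$ minimize $\E\log\cosh(tG-L)(x)$ over additive $L$. The objective is strictly convex, and coercive uniformly in $t$, so $L^t$ is unique and continuous in $t$. By the first-order condition, $f=\tanh(tG-L^t)$ is orthogonal to all additive functions. Its Hoeffding decomposition by degree is therefore $f=\sum_{l\ge2}f_l$. Write $s=s(t)=\|f\|_2$ and $\theta=1/(V-1)\le1/8$.

On the centered functions of one coordinate, passing from $x$ to $y$ acts as multiplication by $-\theta$. Passing from $x$ or $y$ to $x'$ or $y'$ acts as multiplication by $(1-\theta)/2$. Hence
\[
\E\Gamma_f^2=\sum_{l\ge2}\Big\{4+4(-\theta)^l-8\Big(\frac{1-\theta}2\Big)^l\Big\}\|f_l\|_2^2\ge s^2 .
\]
The same decomposition applied to $f^2$, together with $|f|\le1$, gives $\E f(x)^2f(y)^2\le s^4+\theta^2s^2$.

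Apply the identity
\[
\tanh a+\tanh b=\tanh(a+b)+\tanh a\,\tanh b\,\tanh(a+b)
\]
to the values of $tG-L^t$ at $(x,y)$ and at $(x',y')$. The two sums $a+b$ differ by $t\Gamma_G$, so
\[
|\Gamma_f|\le2\min\{1,|\Gamma_G|\}+|f(x)f(y)|+|f(x')f(y')|.
\]
Taking $L^2$ norms yields $s\le2\kappa+2s^2+s/4$. Thus $s\le1/8$ implies $s\le4\kappa<1/8$. Since $s(0)=0$ and $s$ is continuous, $s(1)\le4\kappa$. The first bound follows from $\min\{1,z^2\}\le2\tanh^2z$.

For the second bound, apply the first to $mG$ for $m=1,2,\dots$. For each $m$, some additive function is within $1/m$ of $G$ on a set of probability at least $1-2^{10}\Pr(\Gamma_G\ne0)$. The same set occurs for infinitely many $m$. The restrictions of additive functions to that set form a closed linear space, which therefore contains the restriction of $G$.
\end{proof}

For vector-valued functions, we measure errors by the scatter functional of \citet{kent}. Its existence proof is included in order to cover degenerate laws.

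\begin{lemma}\label{lem:vector}
Let $V\ge9$, $G:[V]^J\to\R^N$ and $\beta\in(0,1)$, and write $\Gamma=\Gamma_G$. There are a subspace $W$, a Euclidean norm $|\cdot|$ on $W$ with unit ball $\cE$, and an additive $L$ such that:
\begin{enumerate}
\item[(i)] $\Pr\big(G(x)-L(x)\notin\cE\big)\le2^{12}N^2\beta$;
\item[(ii)] in orthonormal coordinates on $W$, \ $\E\big[\one_{\{\Gamma\in W\}}\Gamma\Gamma^\top/(1+|\Gamma|^2)\big]=\beta I$;
\item[(iii)] if $\phi$ is a linear map and $B$ is a closed symmetric convex set with $\Pr(\phi\Gamma\notin B)\le\beta/2$, then $\phi\cE\subseteq\sqrt{2/\beta}\,B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $W$ to minimize $\Pr(\Gamma\notin W)+2\beta\dim W$, which takes finitely many values. Comparing $W$ with $\R^N$ and with its own subspaces $W'$ gives
\begin{equation}\label{eq:subspace}
\Pr(\Gamma\notin W)\le2N\beta,\qquad\Pr(\Gamma\in W\setminus W')\ge2\beta(\dim W-\dim W').
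\end{equation}
If $W=\{0\}$, then (ii) is vacuous. Otherwise consider, for positive definite $A$ on $W$,
\[
\Phi(A)=\E\big[\one_{\{\Gamma\in W\}}\log(1+\Gamma^\top A\Gamma)\big]-\beta\log\det A .
\]
Take a minimizing sequence, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and with eigenbases converging to $(b_l)$. Let $m_l$ be the probability that $\Gamma\in W$ and that $l$ is the first index with $b_l^\top\Gamma\ne0$. By \eqref{eq:subspace}, $m_1+\dots+m_l\ge2\beta l$. As $\Gamma$ has finite support, along the sequence
\[
\Phi(A)\ge\sum_lm_l\log^+\lambda_l-\beta\sum_l\log\lambda_l-O(1)\ge\beta\sum_l|\log\lambda_l|-O(1),
\]
where the second step is summation by parts. The eigenvalues thus stay in a compact subset of $(0,\infty)$, and a minimizer $A$ exists. With $|z|^2=z^\top Az$, its first-order condition is (ii).

Extend an orthonormal basis of $W$ to a basis of $\R^N$; we call the resulting coordinates \emph{adapted} to $\cE$. By \eqref{eq:subspace} and the trace of (ii), each of the first $\dim W$ coordinates of $\Gamma$ satisfies $\E\min\{1,\Gamma_l^2\}\le4N\beta$. Each remaining coordinate satisfies $\Pr(\Gamma_l\ne0)\le2N\beta$. Apply the first bound of Lemma~\ref{lem:scalar} to the former coordinates and the second to the latter. If $z\notin\cE$, then either $\sum_{l\le\dim W}\min\{1,z_l^2\}\ge1$ or a remaining coordinate of $z$ is non-zero. This gives (i).

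For (iii), let $\xi$ be a linear functional with $|\xi|\le1$ on $B$, and write $\xi\circ\phi=\langle a,\cdot\rangle$ on $W$. Splitting the expectation in (ii) according to whether $\phi\Gamma\in B$ gives $\beta|a|^2\le1+|a|^2\beta/2$. Hence $|\xi|\le\sqrt{2/\beta}$ on $\phi\cE$, and (iii) follows by separation.
\end{proof}

Conditions (i) and (ii) are semialgebraic in $(G,\cE,L)$. We can therefore fix a choice of $(\cE,L)$ that is a measurable function of $G$.

From now on, $\pi_0,\dots,\pi_h$ are independent uniform permutations of $[V]$, and
\[
x^v=(\pi_j(v))_{j=0}^h\in\mathbb X:=[V]^{\{0,\dots,h\}},\qquad v\in[V].
\]
The next lemma shows that perturbations of size $\cE$ rarely change the voting rule.

\begin{lemma}\label{lem:margin}
Let $g:\mathbb X\to\R^d$, let $\cE$ be given by Lemma~\ref{lem:vector} with $\beta=\delta$, and put $Q=\sum_vg(x^v)$. With probability at least $1-C\eta(\log V)^C$, the set $Q+3\cE$ lies in a single $\cA_\gamma$.
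\end{lemma}

\begin{proof}
Fix $p\in\mathcal P$, and let $B$ be the set of $z$ such that the sign of $p$ is not constant on $z+3\cE$. It suffices to bound $\Pr(Q\in B)$.

\emph{A cube of partitions.} Put $s=\lceil\eta^{-9}\rceil$ and $m=\lfloor V/(2s)\rfloor$, so that $m$ is of order $\eta^{-2}$. For $u\le ms$, draw independent recombinations of the pairs $(x^{2u-1},x^{2u})$, and let $\Gamma_u$ be the resulting change in $Q$. Each $\Gamma_u$ has the law of $\Gamma_g$. Arrange the pairs in $m$ blocks of size $s$, and let $\Xi_b$ be the sum of the $\Gamma_u$ in block $b$. For $U\subseteq[m]$, put $Q_U=Q+\sum_{b\in U}\Xi_b$.

Given the exchanged coordinates, performing a recombination is an involution that preserves the law of the permutations. It negates the corresponding $\Gamma_u$ and fixes the others. The joint law is also invariant under permutations of the blocks. Hence $\Pr\{\one_B(Q_U)\ne\one_B(Q_{U\triangle\{b\}})\}$ does not depend on $(U,b)$. Averaging over $(U,b)$ and using (T1), we obtain
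\begin{equation}\label{eq:edge}
\Pr\big\{\one_B(Q_U)\ne\one_B(Q_{U\triangle\{b\}})\big\}\le C\eta(\log V)^C\quad\text{for all }U,b.
\end{equation}
Let $k=(d+1)(dD^2+1)$. By \eqref{eq:edge} and a union bound over the edges of a $k$-dimensional cube, it remains to show that, with probability at least $1-C\eta$, some $Q_U$ with $U\subseteq[k]$ lies outside $B$.

\emph{An interpolation bound.} Let $q(z)=q(0)+\sum_{l=1}^Dq_l(z,\dots,z)$, with $q_l$ symmetric and $l$-linear. Suppose that $|q|\le M$ at all subset sums of $z_1,\dots,z_k\in\R^d$. We claim that, after at most $dD^2$ of the vectors are discarded,
\begin{equation}\label{eq:interp}
|q_l(z_{b_1},\dots,z_{b_l})|\le C_1M
\end{equation}
for all $l$ and all remaining vectors, with repetitions allowed. Here $C_1\ge1$ depends only on $d$ and $D$.

Any finite family in $\R^d$ has a subfamily of size at most $d$ that represents every member with coefficients in $[-1,1]$: take a basis of its span of maximal volume and use Cramer's rule. Remove $D$ such subfamilies in succession. If one vector is taken from each, then $D!\,q_D(z_{b_1},\dots,z_{b_D})$ is an alternating sum of $2^D$ values of $q$ at subset sums. By multilinearity, $|q_D|\le(2d)^DM$ on all tuples of remaining vectors. The polynomial $q(z)-q_D(z,\dots,z)$ has degree at most $D-1$ and is bounded by $CM$ at their subset sums. Induction on the degree proves the claim.

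Put $t=6DC_1$, and divide $[k]$ into $dD^2+1$ groups of $d+1$ blocks. Suppose that
\begin{equation}\label{eq:span}
t\cE\subseteq\operatorname{conv}\{\pm\Xi_b:b\in\mathcal B\}\quad\text{for every group }\mathcal B .
\end{equation}
Let $U$ maximize $|p(Q_U)|$ over subsets of $[k]$, and call the maximum $M$. Apply \eqref{eq:interp} to $q(z)=p(Q_U+z)$, with $z_b=-\Xi_b$ for $b\in U$ and $z_b=\Xi_b$ otherwise. At least one group loses no vector. So for $z\in3\cE$,
\[
|q(z)-q(0)|\le C_1M\sum_{l=1}^D(3/t)^l\le M/2=|q(0)|/2 .
\]
Thus $Q_U\notin B$, also when $M=0$.

\emph{The probability of \eqref{eq:span}.} In one coordinate $j$, two different pairs occupy uniformly chosen disjoint two-element subsets of $[V]$. The Kneser graph on these subsets has eigenvalues $\binom{V-2}2$, $-(V-3)$ and $1$, so their maximal correlation is $2/(V-2)$. The orders within the pairs and the exchanges are independent of these subsets and of each other. By (T4), functions of $\Gamma_u$ and $\Gamma_{u'}$, $u\ne u'$, have correlation at most $2/(V-2)$.

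Each entry of the random matrix in Lemma~\ref{lem:vector}(ii) has second moment at most $\delta$. By Chebyshev's inequality, outside an event of probability $C(1/s+1/V)/\delta\le C\eta$, each of the first $k$ blocks satisfies
\begin{equation}\label{eq:iso}
\sum_{u\text{ in the block}}\one_{\{\Gamma_u\in W\}}\frac{\Gamma_u\Gamma_u^\top}{1+|\Gamma_u|^2}\succeq\frac{s\delta}2I .
\end{equation}
Condition on the $\Gamma_u$ up to sign, and assume \eqref{eq:iso}. By the invariance above, the signs are independent and uniform, so the $\Xi_b$ are independent. Let $e\in W$ have $|e|=1$, and let $\xi\in\R^d$ satisfy $\xi^\top e=1$. The restriction of this functional to $W$ has norm at least one, so \eqref{eq:iso} gives $\sum_u\min\{1,(\xi^\top\Gamma_u)^2\}\ge s\delta/2$ in each block. By (T2),
\begin{equation}\label{eq:smallball}
\Pr(|\xi^\top\Xi_b|\le dt)\le C(s\delta)^{-1/2}\le C\eta .
\end{equation}

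If $dte\notin\operatorname{conv}\{\pm\Xi_b:b\in\mathcal B\}$, then by separation the polyhedron
\[
\{\xi:\xi^\top e=1,\ |\xi^\top\Xi_b|\le dt\text{ for all }b\in\mathcal B\}
\]
is non-empty. By the optimality conditions and Carath\'eodory's theorem, its least-norm point is determined by the equality and at most $d$ of the inequalities. So for some $b\in\mathcal B$, the least-norm point computed without block $b$ satisfies the constraint of block $b$. For each fixed $b$, that point is independent of $\Xi_b$, and \eqref{eq:smallball} applies. The polyhedron is therefore non-empty with probability at most $C\eta$. A union bound over the groups, and over $e$ in an orthonormal basis of $W$, shows that \eqref{eq:span} fails with probability at most $C\eta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:stability}}

We mark $r$ observations and move them into every validation fold, so that they enter no training set. The move shifts $Q_n$, and we compensate for the shift by a quadratic term. The resulting statistic is insensitive to each marked observation by (T1).

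\paragraph{Step 1: representation of the folds.}
Place the observations uniformly at random in an array with rows $0,\dots,h$ and $V$ columns. Rows $1,\dots,h$ are full, and the first $n-Vh$ cells of row $0$ are occupied. Each $x\in\mathbb X$ defines a fold, consisting of the observations in the cells $(j,x_j)$. The folds $x^1,\dots,x^V$ then have the law required in B1.

Attach an independent seed to each $x\in\mathbb X$. Let $g(x)$ be the sum of $\ell$ over fold $x$, with the learners trained on all other observations using that seed. This is well defined by symmetry of the learners, and $Q_n=\sum_vg(x^v)$. Let $\bZ$ denote the array together with the seeds, and put $P_\gamma(\bZ)=\Pr(Q_n\in\cA_\gamma\mid\bZ)$.

As in the supersample construction of \citet{steinke}, we generate the array from two independent arrays and independent uniform signs, one per cell. The sign decides which of its two candidates fills the cell. Let $\cR$ be an independent uniform $r$-subset of $[h]$. For $a\in\cR$, put $u_a=x^V_a$ and call the cell $(a,u_a)$ \emph{marked}. Let $\sigma\in\{\pm1\}^\cR$ be the signs of the marked cells. Let $\mathcal F$ be generated by the two arrays, the seeds, $\cR$, $(\pi_a)_{a\in\cR}$ and the signs of the unmarked cells. Given $\mathcal F$, the vector $\sigma$ and the permutations $(\pi_j)_{j\notin\cR}$ are independent and uniform.

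\paragraph{Step 2: removing the non-additive part of the last fold.}
In Steps 2 and 3 we condition on $\bZ$. Take $(\cE,L)$ from Lemma~\ref{lem:vector} applied to $g$ with $\beta=\delta$, and put
\[
\widetilde g=g-L,\qquad\cA'_\gamma=\{z:z+2\cE\subseteq\cA_\gamma\}.
\]
The components of $L$ are centered, so $\sum_vL(x^v)=VL_\emptyset$. Define
\[
S_0=VL_\emptyset+\sum_{v<V}\widetilde g(x^v)=Q_n-\widetilde g(x^V).
\]
If $Q_n+3\cE\subseteq\cA_\gamma$ and $\widetilde g(x^V)\in\cE$, then $S_0\in\cA'_\gamma$. By Lemmas~\ref{lem:vector}(i) and~\ref{lem:margin},
\begin{equation}\label{eq:step2}
P_\gamma(\bZ)\le\Pr(S_0\in\cA'_\gamma\mid\bZ)+C\eta(\log V)^C .
\end{equation}

\paragraph{Step 3: moving the marked observations into every fold.}
Let $\bar x^v$ agree with $x^V$ on $\cR$ and with $x^v$ elsewhere. For $1\le v<V$, put
\[
S_v=VL_\emptyset+\sum_{v'\le v}\widetilde g(\bar x^{v'})+\sum_{v<v'<V}\widetilde g(x^{v'}).
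\]
Write $\mathcal H=(\cR,(\pi_a)_{a\in\cR})$. By Lemma~\ref{lem:info} with $\omega_j=\pi_j$, conditioning on $\mathcal H$ changes the probability of $\{S_0\in\cA'_\gamma\}$ by at most $\sqrt{r/h}$ in expected absolute value.

To compare $S_{v-1}$ with $S_v$, condition on all folds other than $x^v$ and $x^V$. Two cells remain in each row $j$. Let $\omega_j\in\{\pm1\}$ indicate which of them belongs to $x^v$. These variables are independent, uniform and independent of $\cR$, and conditioning further on $\mathcal H$ amounts to conditioning on $(\cR,\omega_\cR)$.

Write $\widetilde g(x^v)=F(\omega)$, and let $\nu_{\cR,\tau}$ be the law of $F(\omega)$ given $\omega_\cR=\tau$. Replacing $x^v$ by $\bar x^v$ negates $\omega_\cR$. The sum $b$ of the terms common to $S_{v-1}$ and $S_v$ is a function of $(\cR,\omega_\cR)$, because the term $\widetilde g(x^V)$ has been removed. The conditional probabilities of $\{S_{v-1}\in\cA'_\gamma\}$ and $\{S_v\in\cA'_\gamma\}$ are therefore
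\[
\nu_{\cR,\omega_\cR}(\cA'_\gamma-b)\qquad\text{and}\qquad\nu_{\cR,-\omega_\cR}(\cA'_\gamma-b).
\]
At most $(2h)^r$ translates $\cA'_\gamma-b$ occur. By (T3), they divide $\R^d$ into at most $C(2h)^{rd}$ atoms. Apply Lemma~\ref{lem:info} with $\Theta$ equal to the atom that contains $F(\omega)$. Since $\omega_\cR$ and $-\omega_\cR$ are both uniform, the two probabilities differ by at most $Cr\sqrt{\log h/h}$ in expected absolute value.

We now average over the other folds, sum over $v$ and use $h\ge V^3$. This gives
\begin{equation}\label{eq:step3}
\E\big|\Pr(S_0\in\cA'_\gamma\mid\bZ)-\Pr(S_{V-1}\in\cA'_\gamma\mid\bZ,\mathcal H)\big|\le CVr\sqrt{\log h/h}\le C\eta .
\end{equation}
Since $\bar x^V=x^V$ and $\sum_vL(\bar x^v)=VL_\emptyset+V\sum_{a\in\cR}L_a(u_a)$, we also have
\begin{equation}\label{eq:identity}
S_{V-1}+\widetilde g(x^V)=\sum_{v=1}^Vg(\bar x^v)-V\sum_{a\in\cR}L_a(u_a).
\end{equation}
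Every $\bar x^v$ contains all the marked cells, so its training set does not depend on $\sigma$. Hence, given $\mathcal F$ and the permutations, each $g(\bar x^v)$ is affine in $\sigma$.

\paragraph{Step 4: a quadratic substitute for the shift.}
For $a\in\cR$, put $T=\cR\setminus\{a\}$. For $x\in[V]^{\{0,\dots,h\}\setminus T}$, let $(x,u_T)\in\mathbb X$ be its completion by the marked cells in the rows $T$. Let $G^T(x)$ be the function that maps $\tau\in\{\pm1\}^T$ to the value $g(x,u_T)$ would take if $\sigma_T$ were replaced by $\tau$. This function is affine in $\tau$, so $G^T$ takes values in a space of dimension $dr$. Let $\phi$ denote evaluation at the actual signs $\sigma_T$. It is a linear map, and $\phi G^T(x)=g(x,u_T)$.

Apply Lemma~\ref{lem:vector} to $G^T$ with $\beta=\beta_1:=2^{-14}(dr)^{-2}$. Call the result $(\cE^T,L^T)$, and define
\[
c_a=\phi L^T_a(u_a).
\]
Given $\mathcal F$, the function $G^T$ depends on $\sigma$ only through $\sigma_a$, and hence so does $L^T$. For each value of $\sigma_a$, the vector $c_a$ is affine in $\sigma_T$. Thus $c_a$ has degree at most two in $\sigma$. We claim that
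\begin{equation}\label{eq:step4}
\Pr\big(L_a(u_a)-c_a\notin(Vr)^{-1}\cE\ \text{ for some }a\in\cR\big)\le C\Big(r^3\delta+\frac{r^5V^2}h\Big)\le C\eta .
\end{equation}

Take $a$ uniformly from $\cR$, and condition on the two arrays, all the signs, the seeds, $T$ and $u_T$. This fixes $\cE$, $L$, $G^T$, $L^T$ and $\phi$, while $(a,u_a)$ remains uniform on $([h]\setminus T)\times[V]$. For uniform $x$, put $\vartheta=\Pr_x\{\widetilde g(x,u_T)\notin\cE\}$. Given $\bZ$ and $T$, the vector $u_T$ is uniform, so $\E\vartheta\le C\delta$. Hence $\vartheta\le\beta_1/8$ outside an event of probability $Cr^2\delta$. Assume this inequality.

The vector $\phi\Gamma_{G^T}$ is the defect of $\widetilde g(\cdot,u_T)$, so it lies in $4\cE$ except with probability $4\vartheta\le\beta_1/2$. Lemma~\ref{lem:vector}(iii) gives $\phi\cE^T\subseteq4\sqrt{2/\beta_1}\,\cE$. Consider the additive function
\[
H=L(\cdot,u_T)-\phi L^T=\phi(G^T-L^T)-\widetilde g(\cdot,u_T),
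\]
for which $H_a(u_a)=L_a(u_a)-c_a$. With $\lambda=1+4\sqrt{2/\beta_1}\le Cr$, Lemma~\ref{lem:vector}(i) gives
\[
\Pr\nolimits_x\{H(x)\in\lambda\cE\}\ge1-\tfrac14-\vartheta\ge\tfrac12 .
\]

Let $\psi$ be any real additive function on the same domain with $\Pr_x(|\psi(x)|\le\lambda)\ge1/2$. For independent uniform $u,u'\in[V]$, put
\[
\kappa_j=\E\min\{1,(\psi_j(u)-\psi_j(u'))^2/\lambda^2\}.
\]
By (T2), $\sum_j\kappa_j\le C$. If $\max\psi_j-\min\psi_j>2\lambda$, then every value of $\psi_j$ is farther than $\lambda$ from one of the two extremes, and so $\kappa_j\ge1/V$. Otherwise $\E\psi_j(u)^2\le2\lambda^2\kappa_j$, because $\psi_j$ is centered. In both cases,
\[
\Pr\nolimits_u\big\{|\psi_j(u)|>1/(dVr)\big\}\le CV^2r^4\kappa_j .
\]
Averaging over the rows gives $\Pr\{|\psi_a(u_a)|>1/(dVr)\}\le CV^2r^4/h$.

Use coordinates adapted to $\cE$, whose span is $W$. Apply the last bound to each of the first $\dim W$ coordinates of $H$. Each remaining coordinate vanishes with probability at least $1/2$, so the bound applies to all its multiples; letting the multiple grow bounds the probability that this coordinate of $H_a(u_a)$ is non-zero. It follows that $H_a(u_a)\in(Vr)^{-1}\cE$ except with probability $CV^2r^4/h$. Adding $Cr^2\delta$, and multiplying by $r$ for the union over $a\in\cR$, proves \eqref{eq:step4}.

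\paragraph{Step 5: conclusion.}
Define
\[
Q^*=\sum_{v=1}^Vg(\bar x^v)-V\sum_{a\in\cR}c_a,\qquad P^*_\gamma(\sigma)=\Pr(Q^*\in\cA_\gamma\mid\mathcal F,\sigma).
\]
By \eqref{eq:identity}, \eqref{eq:step4} and Lemma~\ref{lem:vector}(i),
\[
Q^*-S_{V-1}=\widetilde g(x^V)+V\sum_{a\in\cR}\big(L_a(u_a)-c_a\big)\in2\cE
\]
outside an event of probability $C\eta$. When this inclusion holds, $S_{V-1}\in\cA'_\gamma$ implies $Q^*\in\cA_\gamma$. Also, the event $\{S_{V-1}\in\cA'_\gamma\}$ has the same conditional probability given $(\mathcal F,\sigma)$ as given $(\bZ,\mathcal H)$. Combining these facts with \eqref{eq:step2} and \eqref{eq:step3},
\begin{equation}\label{eq:approx}
\E\,\TV\big(P(\bZ),P^*(\sigma)\big)=\sum_\gamma\E\big(P_\gamma(\bZ)-P^*_\gamma(\sigma)\big)_+\le C\eta(\log V)^C .
\end{equation}

Flip a uniformly chosen coordinate of $\sigma$, obtaining $\sigma'$ and the corresponding $\bZ'$. Given $\mathcal F$ and the permutations, $Q^*$ has degree at most two in $\sigma$. So (T1) gives
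\[
\E\,\TV\big(P^*(\sigma),P^*(\sigma')\big)\le Cr^{-1/2}(\log r)^C\le C\eta(\log V)^C .
\]
As $\sigma'$ is again uniform given $\mathcal F$, \eqref{eq:approx} also holds for $(\bZ',\sigma')$. By the triangle inequality,
\[
\E\,\TV\big(P(\bZ),P(\bZ')\big)\le C\eta(\log V)^C .
\]

The array in $\bZ'$ is obtained by replacing a uniformly chosen entry of rows $1,\dots,h$ by an independent copy. Under the random placement, observation $i$ occupies a uniform occupied cell, independent of $\bZ$, and this cell is in row $0$ with probability at most $V/n$. Moreover, $\mu(\cD_n)$ is the average of $P(\bZ)$ over placements and seeds. Using the same placement and seeds for $\cD_n$ and $\cD_n^{(i)}$, convexity gives
\[
\E\,\TV\big(\mu(\cD_n),\mu(\cD_n^{(i)})\big)\le CV^{-1/11}(\log V)^C+V/n\le CV^{-1/12}.
\]
This proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{th:main}}

Compute all ranks at the true response $y=Y$. For each voting rule $\gamma$, let $M_i(\gamma)\in\{0,1\}$ be a fixed function of $Z_i$, the unordered augmented sample and the conformal seed. Given the augmented sample and that seed, $\cG_n$ has law $\mu(\cD_n)$. Exchanging $Z_i$ with $Z_{n+1}$ and applying Theorem~\ref{th:stability},
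\[
\E M_{n+1}(\cG_n)=\E\sum_\gamma\mu_\gamma(\cD_n^{(i)})M_i(\gamma)\le\E M_i(\cG_n)+\varepsilon_V,\qquad i\in[n].
\]
The resulting inequality is trivial for $i=n+1$. Averaging over $i$ gives
\begin{equation}\label{eq:transfer}
\E M_{n+1}(\cG_n)\le\frac1{n+1}\,\E\sum_{i=1}^{n+1}M_i(\cG_n)+\varepsilon_V .
\end{equation}

\begin{itemize}
\item[(a)] Let $M_i(\gamma)$ indicate that rule $\gamma$ rejects point $i$ at $t_\alpha$. The left side of \eqref{eq:transfer} is the miscoverage probability, and the sum is $N(t_\alpha)\le2\alpha(n+1)$.

\item[(b)] On $\Omega_n$ the same sum is at most $\alpha(n+1)$, which gives the second bound. The event $\Omega_n$ says that $\cG_n$ contains a singleton. Setting $M_i(\gamma)=0$ for all rules without a singleton gives the first bound.

\item[(c)] Let $\widehat j$ be the smallest index attaining the minimum in $\widehat\zeta_n$, and let $F=\Omega'_n\cap\{\widehat\zeta_n\le\alpha\}$. Both are determined by $\cG_n$. For rules corresponding to $F$, let $M_i$ indicate that $\rho_{i,\widehat j}\le t_\alpha$. For other rules, use the indicators of (a). On $F$, miscoverage requires some member of $\widehat{\mathcal K}$ to miss $Y$. Then either learner $\widehat j$ misses $Y$, or it disagrees with that member. Hence
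\begin{align*}
\Pr(Y\notin\Ccomb)&\le\E M_{n+1}(\cG_n)+\E[\widehat\zeta_n\one_F]\\
&\le\alpha+\alpha\Pr(F^c)+\E[\widehat\zeta_n\one_F]+\varepsilon_V .
\end{align*}
The two middle terms add up to $\E[\min(\widehat\zeta_n,\alpha)\one_{\Omega'_n}]+\alpha\Pr((\Omega'_n)^c)$.

\item[(d)] For fixed $\gamma$, the threshold $\widehat t$ is symmetric in the augmented sample. Let $M_i(\gamma)$ indicate rejection at $\widehat t$. The sum in \eqref{eq:transfer} is then at most $t_\alpha$. \qed
\end{itemize}

\subsection*{Proof of Theorem~\ref{th:lower}}

Parts (a)--(c) adapt the modular-sum learner of \citet{bian}. The added step is to make cross-validation favor the learner whose set fails. Let $X$ be uniform on $[0,1)$, let $Y=0$, and write $\langle z\rangle$ for the fractional part of $z$. For $q\ge2$, the $q\times q$ matrix with zero diagonal and all other entries one is non-singular, so it preserves the uniform law on the torus. Thus the $q$ leave-one-out sums of $q$ independent uniform variables are independent and uniform modulo one.

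For (a) and (b), learner $k$ is specified by a number $\theta_k$ and a set $J_k\subseteq[0,1)$ of length less than $\alpha$. Given $m$ training covariates whose sum has fractional part $U$, it returns
\[
\widehat f_k(x)=
\begin{cases}
\one\{\langle(V-1)(U-x)\rangle\in J_k\}&\text{if $x$ is a training covariate},\\
m^{-1}+m^{-2}(U-\theta_k)^2&\text{otherwise}.
\end{cases}
\]
Put $\Theta=\langle(V-1)\sum_{i\le n}X_i\rangle$. At $y=0$, the $n+1$ scores of learner $k$ are independent Bernoulli variables with mean $|J_k|<\alpha$, and the test score is $\one\{\Theta\in J_k\}$. By the law of large numbers, with probability tending to one,
\begin{equation}\label{eq:fail}
Y\notin\cC_k\iff\Theta\in J_k,\qquad k\in[K].
\end{equation}

The values $U_1,\dots,U_V$ of $U$ in the cross-validation fits are independent and uniform, and their sum $S$ satisfies $\langle S\rangle=\Theta$. With $m=n-n/V$, on the simplex we have
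\[
R_n(\bw)=\frac1V\sum_v\Big\{m^{-1}+m^{-2}\sum_kw_k(U_v-\theta_k)^2\Big\}^2 .
\]
The derivative of the right side in $w_k$ is $2m^{-3}\{V^{-1}\sum_v(U_v-\theta_k)^2+O(1/m)\}$, uniformly in $\bw$. A minimizer puts weight only on coordinates with the smallest derivative. Hence, with probability tending to one, all weight goes to the learners whose $\theta_k$ is nearest to $S/V$. In particular, adding learners with distant $\theta_k$ extends the examples to any larger $K$.

\begin{itemize}
\item[(a)] Take $\theta_k=(k-1/2)/K$, and let $J_k$ be the interval $[(k-1)V/K,kV/K)$ reduced modulo one. Its length is $V/K<\alpha$. The selected learner has $\Theta\in J_k$, and \eqref{eq:fail} gives the claim.

\item[(b)] Put $t=\lceil V/2\rceil$. For $K=2$ and $a<\alpha$, take $\theta_1=t/V-1$, $\theta_2=t/V+1$, $J_1=[1-a,1)$ and $J_2=[0,a)$. Learner 1 is selected when $S<t$, and learner 2 otherwise.

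Let $F$ be the distribution function of $S'=U_1+\dots+U_{V-1}$. The variable $\Theta$ is uniform and independent of $S'$, and $S$ is the unique point of $[S',S'+1)$ with fractional part $\Theta$. Hence $\Pr(S<t\mid\Theta=z)=F(t-1+z)$. The miscoverage probability tends to
\begin{multline*}
\int_{1-a}^1F(t-1+z)\,dz+\int_0^a\{1-F(t-1+z)\}\,dz\\
=a+\int_0^a\{F(t-a+z)-F(t-1+z)\}\,dz .
\end{multline*}
For $a\le1/2$, the last integrand is the probability that $S'$ falls in a subinterval of $[t-1,t]$ of length at least $1/2$. The interval $[t-1,t]$ contains the mean of $S'$ and lies in its support. So this probability is at least $c_0V^{-1/2}$ for an absolute $c_0>0$, by the local central limit theorem for large $V$ and by positivity of the density inside its support for the remaining values. Taking $a$ close to $\alpha$ gives the first bound with $c=c_0/2$.

For $K=4$, take $a$ just below $2\alpha$. Replace each learner by two learners with the same $\theta_k$, whose sets are the two halves of $J_k$. The least-norm weights give $1/2$ to each member of the selected pair, so $\Ccomb$ is the intersection of their sets. The limiting miscoverage is given by the same integral, which proves the second bound.

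\item[(c)] Take $J_k=[(k-1)/K,k/K)$. Let $\widehat f_k(x)=\one\{\langle U-x\rangle\in J_k\}$ at training covariates, and $\widehat f_k(x)=\one\{\langle U+x\rangle\notin J_k\}$ elsewhere. Then \eqref{eq:fail} holds with $\Theta=\langle\sum_{i\le n}X_i\rangle$. If $\Theta\in J_k$, the leave-one-out risk is $(1-w_k)^2$, so learner $k$ receives all the weight.

\item[(d)] Write $n+1=KM$. Let the augmented sample be a uniformly random ordering of $M$ copies of each point $(k,0)$, $k\in[K]$. Learner $k$ ignores the data and returns $1+\one\{x=k\}/(n+1)$. On the simplex,
\[
nR_n(\bw)=\sum_kn_k\Big(1+\frac{w_k}{n+1}\Big)^2,
\]
where $n_k=M-1$ for $k=X_{n+1}$ and $n_k=M$ otherwise. Since $(M-1)\{1+1/(n+1)\}<M$, the coordinate $k=X_{n+1}$ always has the strictly smallest derivative and receives all the weight. For this learner, $\rho_{n+1,k}=M\le t_\alpha$, so $Y\notin\Ccomb$. \qed
\end{itemize}

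\end{document}
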